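# Domain Adaptation with Infinitely Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $k$ source domains comes with a hypothesis of loss at most $\epsilon$. Mansour, Mohri and Rostamizadeh proved that some distribution weighted combination of these hypotheses has loss arbitrarily close to $\epsilon$ on every mixture of the sources. The bound does not involve $k$, and we ask whether it holds for infinitely many sources. It does not, even up to a constant factor. We construct countably many sources, with Boolean hypotheses and uniformly bounded density ratios, on which every distribution weighted rule has worst-case absolute loss $\Omega(\epsilon\ln\ln(1/\epsilon)/\ln\ln\ln(1/\epsilon))$. On the other hand, for any countable family and any convex loss bounded by 1, a single rule can approach $\epsilon\ln(e/\epsilon)$, and a finite average of rules can approach $\epsilon$. Finally, we characterize the convex losses for which a single rule always achieves $O(\epsilon)$. The squared loss is one of them. The absolute, hinge and logistic losses are not.

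## 1 Introduction

A learning guarantee that does not depend on some parameter is usually expected to survive when that parameter becomes infinite. Margin bounds, for example, do not depend on the dimension, and they hold in Hilbert space. We examine this expectation for the number of sources in domain adaptation.

In the model of Mansour, Mohri and Rostamizadeh [12], source $i$ supplies a distribution $D_i$ and a hypothesis $h_i$ with loss at most $\epsilon$ on $D_i$. The target is an unknown mixture of the $D_i$. The *distribution weighted combining rule* with parameter $z$ averages the predictions $h_i(x)$ with weights proportional to $z_iD_i(x)$. For finitely many sources, two guarantees are proved in [12]. By the minimax theorem, an average of such rules has loss at most $\epsilon+\delta$ on all mixtures. By Brouwer's theorem, so does a single rule.

Many families of domains, such as speakers, devices or time periods, have no natural last member. For such a family $z$ is a prior, and the rule is the corresponding posterior average. Every finite subfamily has a good prior. Does the whole family have one?

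Later work has treated targets that are not mixtures [13], stochastic labels and the search for $z$ [7], discriminative estimates of the weights [2], generative models [3], and convex formulations [16]. These papers all take finitely many sources. The bounds of [13] can be applied to a finite subfamily, but they then depend on the Rényi divergence from the remaining sources to the mixtures of that subfamily, which may be infinite. Lipschitz maps on non-compact convex sets need not have even approximate fixed points [11], but this shows only that the proof in [12] does not extend. To our knowledge, the question has not been studied.

Our main result is that the answer is negative, by an unbounded factor (Theorem 6). The loss in the counterexample is bounded and its densities are uniformly bounded above and below, so the failure is not due to heavy tails or to a lack of overlap. The two guarantees of [12] separate in the limit: the one for averages remains true for every countable family (Theorem 5). We also bound how much a single rule can lose (Theorems 3 and 4), and determine exactly which convex losses admit a constant factor (Theorem 8). For the absolute loss we do not determine the exact growth of the factor. It lies between roughly $\ln\ln(1/\epsilon)$ and $\ln(1/\epsilon)$.

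The closest precedent for our construction is the Bayesian game without measurable approximate equilibria of Simon and Tomkowicz [15], which followed an example of Hellman [6]. From [15] we take the idea of working on a randomly labeled tree and contradicting measurability one level at a time. Their gap is a small additive constant, whereas we must rule out every constant factor. For this we combine the tree with correlated sampling [1, 8] and with the argument behind the Abel–Dini theorem on series [9].

Section 2 fixes the model, and Section 3 gives a short counterexample with unbounded hypotheses. Section 4 proves the upper bounds for a single rule. Section 5 contains the result on averages and the main construction. Section 6 treats general losses.

## 2 Problem Set-Up

Let $(\mathcal X,U)$ be a $\sigma$-finite measure space. Integrals are taken with respect to $U$, distributions are identified with their densities, and $D(E)=\int_E D$. All functions are measurable. Predictions lie in a closed interval $Y\subseteq\mathbb R$. The loss $L(a,y)$ is non-negative, continuous, and convex in the prediction $a$. For a target function $f$, write $\mathcal L(D,h,f)=\int D\,L(h,f)$.

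An *infinite adaptation problem* consists of a target $f$, distributions $D_1,D_2,\ldots$ and hypotheses $h_1,h_2,\ldots$ such that $\mathcal L(D_i,h_i,f)\le\epsilon$ for all $i$, where $\epsilon>0$. We assume $\sup_i|h_i(x)|<\infty$ for each $x$, so that the series below converge. The problem is *$M$-bounded* if $L(h_i(x),f(x))\le M$ for all $i$ and $x$. In that case we take $\epsilon\le M$.

Let $\Delta=\{z: z_i\ge0,\ \sum_i z_i=1\}$, and let $\Delta_+$ be the subset on which every $z_i$ is positive. For $z\in\Delta$, set

$$D_z=\sum_i z_iD_i,\qquad h_z=\sum_i\frac{z_iD_i}{D_z}\,h_i .$$

We measure a hypothesis by its loss on the worst mixture:

$$\mathcal L^*(h)=\sup_{\lambda\in\Delta}\mathcal L(D_\lambda,h,f)=\sup_j\mathcal L(D_j,h,f).$$

We discard the points where all the $D_i$ vanish. Our upper bounds produce $z\in\Delta_+$, and our lower bounds use strictly positive densities. In both cases $h_z$ is defined almost everywhere. As in [12], the parameter $z$ may depend on $f$.

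For comparison, Theorem 7 of [12] states the following. Given $k$ sources, a bounded loss and $\delta>0$, there are $z$ and $\eta>0$ such that the smoothed rule

$$h_z^\eta=\frac{D_zh_z+\eta\bar h}{D_z+\eta},\qquad \bar h=\frac1k\sum_{i=1}^k h_i,$$

has loss at most $\epsilon+\delta$ on every mixture. Here $U$ is the uniform distribution. The proof is written with sums and holds equally with integrals. Smoothing is unnecessary when the densities are bounded below.

## 3 Unbounded Hypotheses

We begin with an example that isolates one mechanism of failure. Take $\mathcal X=\{0,1,2,\ldots\}$, the absolute loss, and $f=0$. For $n\ge1$ let $D_i(n)=2^{-n}\min(1,2^{i-n})$, and place the remaining mass, which is positive, on $0$. Let $h_i(n)=2^{n-1}\epsilon$ for $n\ge i$, and $h_i(n)=0$ otherwise. Then

$$\mathcal L(D_i,h_i,f)=\epsilon\sum_{n\ge i}2^{i-n-1}=\epsilon .$$

Fix $z\in\Delta$, and let $w_n$ be the total weight that $h_z$ gives to the sources $i\le n$ at the point $n$. These are the sources that err there, so

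$$\mathcal L(D_j,h_z,f)\ge\frac\epsilon2\sum_{n=1}^{j}w_n .$$

If $z$ has finite support, then $w_n=1$ for all large $n$. Otherwise $w_n\ge z_n/Z_n$, where $Z_n=\sum_{i\ge n}z_i$. Every tail of this series satisfies $\sum_{n\ge k}z_n/Z_n\ge\sum_{n\ge k}z_n/Z_k=1$, so the series diverges. This is the Abel–Dini argument, and it gives our first result.

**Theorem 1.** *For the absolute loss on $\mathbb R$ and any $\epsilon>0$, there is an infinite adaptation problem with $\mathcal L^*(h_z)=\infty$ for every $z\in\Delta$.*

Each source needs later sources to outweigh its errors. The weights must nevertheless fade out, and each halving of the remaining weight adds a fixed amount of loss. This example falls outside the boundedness assumption of [12]. We will see that bounded problems cannot fail this badly, but that the same mechanism can be built into them.

## 4 Guarantees Without a Fixed Point

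The simplex $\Delta$ is not compact in the $\ell_1$ norm, but it is complete. We can therefore use the following result in place of Brouwer's theorem.

**Theorem 2** (Ekeland [4])**.** *Let $\Psi$ be a real function on a complete metric space $(Z,d)$, upper semicontinuous and bounded above. For every $\eta>0$ there is $z\in Z$ such that $\Psi(y)\le\Psi(z)+\eta\,d(y,z)$ for all $y\in Z$.*

Given functions $\ell_i\ge0$, write $\ell_z=\sum_i z_iD_i\ell_i/D_z$. The next lemma is a first-order optimality condition over mixtures, of the kind used in mixture density estimation [10].

**Lemma 1.** *Let the $\ell_i$ take values in a closed interval $J\subseteq[0,\infty)$, with $\sup_i\int D_i\ell_i<\infty$. Let $\varphi$, which may also depend on $x$, be concave and continuously differentiable on $J$ and uniformly bounded above. Assume that $\inf_i\int D_i\varphi(\ell_i)>-\infty$. Then for every $\delta>0$ there is $z\in\Delta_+$ such that, for all $j$,*

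$$\int D_j\big[\varphi(\ell_z)+\varphi'(\ell_z)(\ell_j-\ell_z)\big]\le\int D_z\varphi(\ell_z)+\delta. \tag{1}$$

*Proof.* Subtracting a constant from $\varphi$ changes both sides equally. We may thus assume that $\varphi\le0$ and that $\int D_i\varphi(\ell_i)\ge-K$ for all $i$. Put $\Psi(z)=\int D_z\varphi(\ell_z)$. By Jensen's inequality, $-K\le\Psi\le0$.

Let $\pi_i=2^{-i}$, let $0<\eta<1$, and let $Z=(1-\eta)\Delta+\eta\pi\subseteq\Delta_+$ with the $\ell_1$ metric. If $z^n\to z$ in $Z$, then $D_{z^n}\to D_z$ and $D_{z^n}\ell_{z^n}\to D_z\ell_z$ in $L_1$. Passing to subsequences that converge almost everywhere and applying Fatou's lemma shows that $\Psi$ is upper semicontinuous. Let $z$ be the point given by Theorem 2.

Denote the left side of (1) by $G_j$. By concavity its integrand is at least $D_j\varphi(\ell_j)$, so $G_j$ is well defined and $G_j\ge-K$.

Take $y=(1-\eta)e_j+\eta\pi$, where $e_j$ is the $j$th unit vector. The map $(D,Q)\mapsto D\varphi(Q/D)$ is concave. Hence, along the segment from $z$ to $y$, the difference quotients of the integrand of $\Psi$ increase as the step decreases to $0$. By monotone convergence, the derivative of $\Psi$ at $z$ along this segment is $\sum_i y_iG_i-\Psi(z)$. The lower bounds $D_i\varphi(\ell_i)$ justify exchanging the sum and the integral.

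By the choice of $z$, this derivative is at most $2\eta$. Thus $(1-\eta)G_j\le\Psi(z)+\eta(K+2)$. Since $\Psi(z)\le0$, it follows that $G_j\le\Psi(z)+\eta(K+2)/(1-\eta)$. It remains to take $\eta$ small. $\square$

Our first application shows that a bounded problem loses at most a logarithmic factor.

**Theorem 3.** *For any $M$-bounded problem and any $\delta>0$, there is $z\in\Delta_+$ with $\mathcal L^*(h_z)\le\epsilon\ln(eM/\epsilon)+\delta$.*

*Proof.* Rescale so that $M=1$. For $0<\tau<1$, let $\ell_i=\tau+(1-\tau)L(h_i,f)$, which lies in $J=[\tau,1]$. Convexity of $L$ gives $L(h_z,f)\le\ell_z$. Take $\varphi(u)=u\ln(e/u)$, which is increasing and concave on $J$.

The bracket in (1) equals $\ell_z+\ell_j\ln(1/\ell_z)$, which is at least $\ell_z$. By Jensen's inequality, $\int D_z\varphi(\ell_z)\le\varphi(\tau+(1-\tau)\epsilon)$. Apply Lemma 1 with $\delta/2$ and with $\tau$ small. $\square$

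The second application needs no boundedness. Its constant is that of Hardy's inequality, and its last step is the usual one in proofs of that inequality [5].

**Lemma 2.** *Let $r>1$, and let $\ell_i\ge0$ satisfy $\int D_i\ell_i^r\le\epsilon$ for all $i$. For every $\delta>0$ there is $z\in\Delta_+$ such that $\int D_j\ell_z^r\le\left(\frac r{r-1}\right)^r\epsilon+\delta$ for all $j$.*

*Proof.* Let $\theta=(r-1)/r$. Lemma 1 with $\varphi(u)=-u^r$ gives $z$ such that, for all $j$,

$$\int D_j\big[(r-1)\ell_z^r-r\ell_z^{r-1}\ell_j\big]\le\theta\delta .$$

By Young's inequality, $r\ell_z^{r-1}\ell_j\le(r-1)\theta\ell_z^r+\theta^{1-r}\ell_j^r$. The bracket is therefore at least $\theta\ell_z^r-\theta^{1-r}\ell_j^r$. Rearranging gives the claim. $\square$

Taking $\ell_i=|h_i-f|$, so that $|h_z-f|\le\ell_z$, we obtain the following.

**Theorem 4.** *Let $L(a,y)=|a-y|^r$ with $r>1$. For any infinite adaptation problem and any $\delta>0$, there is $z\in\Delta_+$ with $\mathcal L^*(h_z)\le\left(\frac r{r-1}\right)^r\epsilon+\delta$. For the squared loss the bound is $4\epsilon+\delta$.*

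## 5 Non-Existence of a Good Rule

We now ask whether the factor lost in Theorem 3 can be removed. We first show that it can if rules may be averaged. We then show that, for a single rule, it cannot be replaced by any constant.

### 5.1 Averages of rules

We apply Lemma 1 repeatedly, with a quadratic penalty that telescopes as in the proximal point method [14].

**Theorem 5.** *For any $M$-bounded problem, any $N\ge1$ and any $\delta>0$, there is an average $h$ of $N$ distribution weighted rules with $\mathcal L^*(h)\le\epsilon+M/\sqrt N+\delta$.*

*Proof.* Rescale so that $M=1$. Let $\ell_i=L(h_i,f)$ and $c=\sqrt N/2$. Start from any $z^0\in\Delta_+$, and write $u_t=\ell_{z^t}$. For $t=1,\ldots,N$, obtain $z^t$ from Lemma 1 with $J=[0,1]$ and

$$\varphi(u)=u_{t-1}-c(u-u_{t-1})^2 .$$

Since $\varphi(u)\le u+1/(4c)$ and $\int D_z\ell_z\le\epsilon$ for every $z$, inequality (1) gives

$$\int D_j\big[u_{t-1}+c(u_t-\ell_j)^2-c(u_{t-1}-\ell_j)^2\big]\le\epsilon+\frac1{4c}+\delta .$$

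Averaging over $t$ yields

$$\int D_j\,\frac1N\sum_{t=0}^{N-1}u_t\le\epsilon+\frac1{4c}+\frac cN+\delta=\epsilon+\frac1{\sqrt N}+\delta .$$

By convexity, the left side bounds the loss of $h=\frac1N\sum_{t<N}h_{z^t}$ on $D_j$. $\square$

### 5.2 A single rule

We construct probability densities $D_i$ and $Q_i$, where $Q_i$ describes the location of the errors of source $i$. With $f=0$ and $h_i=\epsilon Q_i/D_i$, each source has absolute loss $\epsilon$, and $h_z=\epsilon Q_z/D_z$. We must therefore make $\sup_j\int D_jQ_z/D_z$ large for every $z$.

In the construction, each input contains other inputs, and a source errs on inputs in which samples from that source have been marked. To outweigh these errors, the rule must use sources concentrated on them. Those sources in turn err on sets defined one level deeper. An integrable function is nearly determined by finitely many levels, so the weight must fade out with depth. As in Section 3, each halving has a fixed cost.

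**Parameters.** Fix an integer $p\ge2$, and set

$$q=\frac p{p-1},\quad T=2^p,\quad \beta=2^{-T},\quad m=10\beta^{-p},\quad \rho=\frac1{8m^2},\quad R=\rho^{-m-1},\quad S=\frac{3R}\beta .$$

Note that $q\le2\le p$, that $\rho\le\beta^p$, and that $\ln\ln S=O(T\ln T)$.

**The input space.** A random input has the form

$$x=\Big(b_0,\ (b_{s,l},\,t_{s,l},\,x_{s,l})_{1\le s\le m,\ l\ge1}\Big),$$

with all entries independent:

- the *marks* $b_0$ and $b_{s,l}$ are bits, equal to 1 with probability $\rho$;
- the *thresholds* $t_{s,l}$ are uniform on $[0,S^2]$;
- the *candidates* $x_{s,l}$ are themselves random inputs.

We call $s$ a *slot*. Formally, take the rooted tree in which the children of each node are indexed by the pairs $(s,l)$. Label each node independently with a full collection of marks and thresholds. Then $x$ is the labeled tree, $x_{s,l}$ is the subtree at the child $(s,l)$, and $U$ is the product measure.

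Let $\mathcal G_n$ be the $\sigma$-algebra generated by the labels at depth less than $n$. Thus $\mathcal G_0$ is trivial, and $\mathcal G_{n+1}$ reveals the marks and thresholds of $x$ together with the $\mathcal G_n$-information about each candidate.

**The sources.** Let $\Phi$ be the set of probability densities on $\mathcal X$ that are bounded by $S^2$. A density $\phi\in\Phi$ *accepts* the candidate $(s,l)$ if $t_{s,l}<\phi(x_{s,l})$. Let $l_s(\phi)$ be the first index it accepts in slot $s$. This index exists almost surely and is independent of the marks $b_0$ and $b_{s,l}$. Define

$$Q_\phi(x)=R\,b_0\prod_{s=1}^m b_{s,l_s(\phi)} .$$

This is the density obtained by drawing $x$ from $U$ and then setting these $m+1$ marks to 1. In particular, under $Q_\phi$ the slots are still independent, and the thresholds and candidates keep their law.

Let $\phi_1,\phi_2,\ldots$ be dense in $\Phi$ for the $L_1$ norm. Put

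$$Q_i=Q_{\phi_i},\qquad D_i=\tfrac12\phi_i^{1/p}+c_i,\qquad c_i=1-\tfrac12\int\phi_i^{1/p}\in[\tfrac12,1].$$

Then $D_i$ is a probability density, and

$$\tfrac12\le D_i\le S,\qquad \|D_i\|_p\le\tfrac32,\qquad Q_i/D_i\le2R\le S. \tag{2}$$

For the analysis, fix $z\in\Delta$ and write

$$Q_z=\sum_i z_iQ_i,\qquad u=Q_z/D_z,\qquad \nu(E)=\Big(\int_E u^q\Big)^{1/q}.$$

We first show that it suffices to bound $\nu(\mathcal X)$ from below.

**Claim 1.** *If $Q_z(E)\ge\beta$, then $\psi_E=u^q1_E/\nu(E)^q$ belongs to $\Phi$. Moreover, $\sup_j\int D_ju\ge\nu(\mathcal X)/2$.*

*Proof.* By Hölder's inequality and (2), $\beta\le\int_E uD_z\le\frac32\nu(E)$. Since $u\le2R$, we get $\psi_E\le S^q\le S^2$.

Now let $\psi=\psi_{\mathcal X}$, and choose a sequence of indices $j$ along which $\phi_j\to\psi$ in $L_1$. Then $\phi_j^{1/p}\to\psi^{1/p}$ in $L_p$, because $|a^{1/p}-b^{1/p}|^p\le|a-b|$. Hence

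$$\int D_ju\ \ge\ \tfrac12\int\phi_j^{1/p}u\ \longrightarrow\ \tfrac12\int\psi^{1/p}u=\tfrac12\nu(\mathcal X).\qquad\square$$

Call a set $E$ *$n$-hidden* if $U(E\mid\mathcal G_n)\le\rho$ almost surely. Subsets of an $n$-hidden set are $n$-hidden. The role of the tail weight $Z_n$ of Section 3 is played by

$$\mu_n=\sup\{Q_z(E): E\text{ is $n$-hidden}\}.$$

**Lemma 3.** *We have $\mu_0=1$ and $\limsup_n\mu_n\le\rho$.*

*Proof.* The set $\{b_0=1\}$ is $0$-hidden and carries all the mass of $Q_z$. For the second statement, let $M_n=\mathrm E_U[Q_z\mid\mathcal G_n]$. If $E$ is $n$-hidden, then

$$Q_z(E)\le\|Q_z-M_n\|_1+\int M_n\,U(E\mid\mathcal G_n)\le\|Q_z-M_n\|_1+\rho .$$

The $\mathcal G_n$ generate the whole $\sigma$-algebra, so $\|Q_z-M_n\|_1\to0$ by martingale convergence. $\square$

The next lemma is the main step. It says that all the sources overlapping a given density on a hidden set err on one common set, which is hidden one level deeper.

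**Lemma 4.** *Let $\psi\in\Phi$ vanish outside an $n$-hidden set $E$. There is an $(n+1)$-hidden set $E'$ such that $Q_i(E')\ge\frac12$ for every $i$ with $\int\min(\phi_i,\psi)\ge\beta^p$.*

*Proof.* Let $F$ be the event that $b_{s,l_s(\psi)}=1$ for at least two slots $s$. Define

$$V=U(F\mid\mathcal G_{n+1}),\qquad E'=F\cap\{V\le\rho\}.$$

Since $U(E'\mid\mathcal G_{n+1})=V1_{\{V\le\rho\}}$, the set $E'$ is $(n+1)$-hidden. Fix $i$ as in the statement. It suffices to show that $Q_i(F)\ge\frac34$ and $Q_i(V>\rho)\le\frac14$.

In a given slot, consider the first candidate accepted by at least one of $\phi_i$ and $\psi$. It is accepted by both with probability

$$\frac{\int\min(\phi_i,\psi)}{\int\max(\phi_i,\psi)}\ge\frac{\beta^p}2 .$$

In that case $l_s(\psi)=l_s(\phi_i)$, and under $Q_i$ the corresponding mark is 1. Split the slots into two halves. The probability that this happens in no slot of a given half is at most $\exp(-m\beta^p/4)=e^{-5/2}<\frac18$. Hence $Q_i(F)\ge\frac34$.

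For the second bound, let $w_{s,l}=U(l_s(\psi)=l\mid\mathcal G_{n+1})$. These weights sum to 1 over $l$, and they depend only on the thresholds and candidates of slot $s$. The event $l_s(\psi)=l$ implies $x_{s,l}\in E$, so

$$w_{s,l}\le U(E\mid\mathcal G_n)(x_{s,l})\le\rho .$$

The marks are $\mathcal G_{n+1}$-measurable. The conditional probability that $b_{s,l_s(\psi)}=1$ is therefore $P_s=\sum_l w_{s,l}b_{s,l}$. The slots remain independent given $\mathcal G_{n+1}$, and so

$$V\le\sum_{s<s'}P_sP_{s'} .$$

Under $U$ each $P_s$ has mean $\rho$, and setting one mark to 1 increases it by at most $\rho$. Under $Q_i$ the $P_s$ are thus independent, with means at most $2\rho$. It follows that $\int Q_iV\le2m^2\rho^2$. Markov's inequality gives $Q_i(V>\rho)\le2m^2\rho=\frac14$. $\square$

This limits the weight available to outweigh the errors on a hidden set.

**Lemma 5.** *If $E$ is $n$-hidden and $Q_z(E)\ge\beta$, then $Q_z(E)\le\nu(E)\,(\mu_{n+1}+2\beta)$.*

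*Proof.* Let $\psi=\psi_E$, which is in $\Phi$ by Claim 1. Since $u1_E=\nu(E)\psi^{1/q}$,

$$\frac{Q_z(E)}{\nu(E)}=\int\psi^{1/q}D_z\le\int\psi^{1/q}+\frac12\sum_i z_i\int\psi^{1/q}\phi_i^{1/p}. \tag{3}$$

By Hölder's inequality, the first term is at most $U(E)^{1/p}\le\rho^{1/p}\le\beta$, and each integral in the sum is at most 1.

Let $\omega_i=\min(\phi_i,\psi)$ and $I=\{i:\int\omega_i\ge\beta^p\}$. Lemma 4 gives

$$\tfrac12\sum_{i\in I}z_i\le Q_z(E')\le\mu_{n+1}.$$

For $i\notin I$, Hölder's inequality gives

$$\int\psi^{1/q}\phi_i^{1/p}\le\int\psi^{1/q}\omega_i^{1/p}+\int\omega_i^{1/q}\phi_i^{1/p}\le\beta+\beta^{p/q}\le2\beta .$$

The right side of (3) is therefore at most $\beta+\mu_{n+1}+\beta$. $\square$

We can now add up the costs of the halvings.

**Lemma 6.** *For every $z\in\Delta$, $\ \sup_j\int D_j\,Q_z/D_z\ge T/16$.*

*Proof.* For $k=0,\ldots,T-1$, let $n_k$ be the largest $n$ with $\mu_n\ge2^{k+1}\beta$. It exists by Lemma 3, because $\rho<2^{k+1}\beta\le1$.

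We choose disjoint sets $E_0,\ldots,E_{T-1}$ such that $E_k$ is $n_k$-hidden and $Q_z(E_k)=2^k\beta$. At step $k$, take an $n_k$-hidden set of $Q_z$-mass greater than $(2^{k+1}-1)\beta$. Remove the earlier sets, whose total mass is $(2^k-1)\beta$. The remainder has mass greater than $2^k\beta$. Since $U$ has no atoms, it contains a subset $E_k$ of mass exactly $2^k\beta$.

By maximality, $\mu_{n_k+1}<2^{k+1}\beta$. Lemma 5 then gives

$$\nu(E_k)\ge\frac{2^k\beta}{2^{k+1}\beta+2\beta}\ge\frac14 .$$

The sets are disjoint, so $\nu(\mathcal X)\ge T^{1/q}/4$. Since $T^{1/p}=2$, this equals $T/8$. Claim 1 completes the proof. $\square$

Our main result follows.

**Theorem 6.** *There is a constant $c>0$ such that, for every sufficiently small $\epsilon$, there is an infinite adaptation problem on $\mathcal X=[0,1]$ with the following properties. The loss is the absolute loss, the target and the hypotheses are $\{0,1\}$-valued, all densities take values in $[1/2,1/\epsilon]$, and*

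$$\mathcal L^*(h_z)\ \ge\ c\,\epsilon\,\frac{\ln\ln(1/\epsilon)}{\ln\ln\ln(1/\epsilon)}\qquad\text{for every }z\in\Delta .$$

*Proof.* Take the largest $p$ for which $S\le1/\epsilon$. By maximality, $\ln\ln(1/\epsilon)=O(T\ln T)$, and so $T=\Omega(\ln\ln(1/\epsilon)/\ln\ln\ln(1/\epsilon))$.

Append to $x$ an independent uniform coordinate $v\in[0,1]$, on which the densities do not depend. Let $f=0$, and let $h_i(x,v)$ be the indicator of $v<\epsilon Q_i(x)/D_i(x)$. By (2) this threshold is at most 1. Integrating over $v$ gives

$$\mathcal L(D_i,h_i,f)=\epsilon,\qquad \mathcal L(D_j,h_z,f)=\epsilon\int D_j\,Q_z/D_z .$$

Lemma 6 now gives $\mathcal L^*(h_z)\ge\epsilon T/16$. Finally, the input space is a standard probability space without atoms, so it is isomorphic to $[0,1]$ with Lebesgue measure. $\square$

Smoothing does not avoid the bound. Since $D_z\ge\frac12$, we have $h_z^\eta\ge h_z/3$ for all $\eta\le1$ and any $\bar h\ge0$. Improper priors do not avoid it either, since $\sum_i z_i=\infty$ makes $D_z$ infinite everywhere.

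The theorem also has a consequence for a learner who receives the sources one at a time. By [12], it can maintain a good rule at every stage. Those rules can never settle down.

**Corollary 1.** *In the problem of Theorem 6, with $\epsilon$ small enough, let $g_k$ be any distribution weighted rule with loss at most $2\epsilon$ on each of $D_1,\ldots,D_k$. Then no subsequence of $(g_k)$ converges in $L_1$.*

*Proof.* All densities are at most $1/\epsilon$, so a limit $g$ would satisfy $\mathcal L^*(g)\le2\epsilon$. We would then have $\mathcal L^*(g_k)\le2\epsilon+\|g_k-g\|_1/\epsilon<3\epsilon$ for some $k$, contrary to Theorem 6. $\square$

## 6 Arbitrary Loss Function

Theorems 4 and 6 show that the squared and absolute losses behave differently. We now treat all convex losses. We first observe that the guarantee $\epsilon+\delta$ fails for every loss that depends on the prediction.

**Theorem 7.** *Suppose that $L(\cdot,y)$ is not constant for some $y$. Then there are a bounded infinite adaptation problem and $\delta>0$ such that $\mathcal L^*(h_z)>\epsilon+\delta$ for every $z\in\Delta$.*

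*Proof.* The convex function $g=L(\cdot,y)$ has a derivative $g'(a)\ne0$ at some interior point $a$ of $Y$. Use the sources of Section 5.2 with $p=6$, so that $T/16=4$. Let $f\equiv y$ and $h_i=a+\sigma Q_i/D_i$, where $\sigma$ is small and has the sign of $g'(a)$. Put $\delta=\sigma g'(a)>0$.

Since $Q_i/D_i\le S$, we have $\mathcal L(D_i,h_i,f)=g(a)+\delta+o(\sigma)$ uniformly in $i$. For small $\sigma$ this is at most $\epsilon:=g(a)+2\delta$. On the other hand, convexity gives $g(h_z)\ge g(a)+\delta Q_z/D_z$. By Lemma 6, $\mathcal L^*(h_z)\ge g(a)+4\delta$. $\square$

It remains to decide when the factor lost is bounded. Call $L$ *superlinear* if there are $\theta\in(0,1)$ and $K\ge1$ such that, for all $a,b\in Y$ and all $y$,

$$L\big((1-\theta)a+\theta b,\,y\big)\le K\,L(a,y)+\frac\theta2\,L(b,y). \tag{4}$$

Convexity alone gives (4) with $\theta$ in place of $\theta/2$. The condition asks that a bad prediction with a small weight cost less than its proportional share. It implies a stronger form of Jensen's inequality.

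**Lemma 7.** *If $L$ is superlinear, there are $r>1$ and $K_2$ such that, for every $y$ and every bounded random variable $H$ with values in $Y$,*

$$L(\mathrm EH,y)\le K_2\big(\mathrm E\,L(H,y)^{1/r}\big)^r .$$

*Proof.* Write $g=L(\cdot,y)$, and define $\kappa>1$ by $\theta^\kappa=\theta/2$. Iterating (4) gives

$$g\big((1-\theta^n)a+\theta^nb\big)\le2Kg(a)+\theta^{\kappa n}g(b).$$

If $\theta^{n+1}<s\le\theta^n$, then $(1-s)a+sb$ lies between $a$ and $(1-\theta^n)a+\theta^nb$. With $K_1=\max(2K,\theta^{-\kappa})$, convexity therefore gives

$$g\big((1-s)a+sb\big)\le K_1\big(g(a)+s^\kappa g(b)\big)\qquad(0\le s\le1). \tag{5}$$

Fix $r\in(1,\kappa)$. Inequality (5) is unchanged when $g$ is multiplied by a positive constant. It thus suffices to prove $g(\mathrm EH)\le K_2$ under the assumption $\mathrm E\,g(H)^{1/r}\le1$.

Let $A_0$ be the event $g(H)^{1/r}\le2$, and for $n\ge1$ let $A_n$ be the event $2^n<g(H)^{1/r}\le2^{n+1}$. By Markov's inequality, their probabilities satisfy $w_0\ge\frac12$ and $w_n\le2^{-n}$. Let $a_n=\mathrm E[H\mid A_n]$, with $a_n=a_0$ if $w_n=0$. By Jensen's inequality, $g(a_n)\le2^{r(n+1)}$.

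For $n\ge1$, put

$$\alpha_n=w_n+\frac{w_0}{n(n+1)},\qquad s_n=\frac{w_n}{\alpha_n}\le2n(n+1)2^{-n}.$$

Then $\sum_n\alpha_n=1$ and $\mathrm EH=\sum_n\alpha_n\big((1-s_n)a_0+s_na_n\big)$. By convexity and (5),

$$g(\mathrm EH)\le K_1\sup_{n\ge1}\Big(2^r+\big(2n(n+1)\big)^\kappa\,2^{r-(\kappa-r)n}\Big)=:K_2 .$$

This is finite because $r<\kappa$. $\square$

**Theorem 8.** *The following are equivalent for a convex loss $L$.*

1. *There is a constant $C$ such that every infinite adaptation problem has a $z\in\Delta_+$ with $\mathcal L^*(h_z)\le C\epsilon$.*
2. *$L$ is superlinear.*

*Proof.* Suppose that $L$ is superlinear. Take $r$ and $K_2$ from Lemma 7, and let $\ell_i=L(h_i,f)^{1/r}$. At each $x$, apply Lemma 7 to the variable equal to $h_i(x)$ with probability $z_iD_i(x)/D_z(x)$. This gives $L(h_z,f)\le K_2\ell_z^r$. Lemma 2 with $\delta=\epsilon$ then yields the first statement.

Suppose now that $L$ is not superlinear. Take the sources of Section 5.2 for any $p$. Inequality (4) fails for $\theta=1/S$ and $K=2$ at some $a,b,y$. The convex function $g(s)=L((1-s)a+sb,y)$ on $[0,1]$ then satisfies

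$$g(\theta)>2g(0)+\tfrac\theta2\,g(1).$$

Since $g(s)\le g(0)+sg(1)$, this implies $g(0)<\theta g(1)/2$. In particular, $g(1)>0$. For $s\ge\theta$, convexity gives

$$g(s)\ge\frac s\theta\big(g(\theta)-g(0)\big)\ge\frac s2\,g(1).$$

Hence $g(s)\ge(s-\theta)g(1)/2$ on all of $[0,1]$.

Let $f\equiv y$ and $h_i=a+(b-a)\theta Q_i/D_i$. By (2), $h_i$ takes values between $a$ and $b$. Each source has loss at most $g(0)+\theta g(1)$, which is at most $\epsilon:=\frac32\theta g(1)$. By Lemma 6, every $z$ satisfies

$$\mathcal L^*(h_z)=\sup_j\int D_j\,g(\theta Q_z/D_z)\ge\frac{\theta g(1)}2\Big(\frac T{16}-1\Big)=\frac\epsilon3\Big(\frac T{16}-1\Big).$$

Since $T=2^p$ can be made arbitrarily large, no constant $C$ works. $\square$

The losses $|a-y|^r$ with $r>1$ are superlinear. The absolute and hinge losses are not, since they grow linearly from a point of zero loss. The logistic and Huber losses on $Y=\mathbb R$ are not, because of their linear tails.

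## 7 Conclusion

The guarantee for a single distribution weighted rule holds for every finite number of sources and fails for countably many. It fails for every non-constant convex loss, and a constant factor can be recovered exactly when the loss is superlinear. For bounded problems, averaging finitely many rules restores the original guarantee.

Three questions remain open. For losses bounded by 1, the worst-case factor lies between $\Omega(\ln\ln(1/\epsilon)/\ln\ln\ln(1/\epsilon))$ and $\ln(e/\epsilon)$, and we do not know its order. For the squared loss, the best constant is greater than 1 and at most 4. Finally, our bounded examples use a continuous input space, and we do not know whether Theorem 6 has an analogue on a countable one.

## References

[1] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[2] C. Cortes, M. Mohri, A. T. Suresh, and N. Zhang. A discriminative technique for multiple-source adaptation. In *ICML*, 2021.

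[3] C. Cortes, M. Mohri, and Y. Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.

[4] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[6] Z. Hellman. A game with no Bayesian approximate equilibria. *Journal of Economic Theory*, 153:138–151, 2014.

[7] J. Hoffman, M. Mohri, and N. Zhang. Algorithms and theory for multiple-source adaptation. In *NeurIPS*, 2018.

[8] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

[9] K. Knopp. *Theory and Application of Infinite Series*. Blackie, 1951.

[10] J. Q. Li and A. R. Barron. Mixture density estimation. In *NIPS*, 1999.

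[11] P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 93:633–639, 1985.

[12] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. In *NIPS*, 2008.

[13] Y. Mansour, M. Mohri, and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. In *UAI*, 2009.

[14] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.

[15] R. S. Simon and G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. arXiv:1702.02090, 2017.

[16] N. Zemer, Y. Mansour, and S. Fine. Convex information-theoretic formulation for source-free multiple-source domain adaptation. arXiv:2612.35825, 2026.
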